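# Masks Suffice: Discrete Neural Samplers via a Dimension-Free Number of Masked Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete neural samplers such as LEAPS learn a continuous-time Markov chain along an annealing path and correct it with importance weights. With an ordinary network, each evaluation of the weights or the loss costs order $d$ forward passes in dimension $d$. This has motivated special *locally equivariant* architectures. We prove that a few masked passes of an unconstrained network can replace them.

For every graphical model of bounded degree, $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ masked passes define an exactly locally equivariant sampler whose loss is at most $\varepsilon$ times the minimal action of the path. Its own action is within a constant factor of the minimum. The number of passes does not depend on the dimension, the alphabet or the temperature. The proof rests on a regularity theorem for the optimal transport that needs no mixing assumption. We also treat dense models, including every Ising model with couplings of bounded operator norm, with polylogarithmically many passes. For arbitrary targets, $\Omega(d/\log d)$ masks can be necessary.

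## 1. Introduction

Sampling a discrete distribution known up to normalization is a basic task in statistics and physics. Annealed importance sampling (Neal, 2001) approaches it through a path of intermediate distributions. The variance of its weights can be reduced by adding a learned transport along that path (Albergo & Vanden-Eijnden, 2024).

Holderrieth, Albergo and Jaakkola (2025) brought this idea to discrete spaces with LEAPS. Their weights and their physics-informed (PINN) loss both contain the probability flowing *into* the current state. An ordinary network must therefore be evaluated at every neighbor of that state. They avoid this cost with locally equivariant networks, whose output at $x$ also determines the flow into $x$.

This leaves a design problem, which they single out for future work. Locally equivariant layers do not compose, so standard deep networks cannot be used. Their representation theorem shows that a locally equivariant solution exists, but its construction again evaluates the original rates at all neighbors. Later work found that performance depends strongly on the special architecture chosen (Ou et al., 2025).

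Any network can be made locally equivariant by running it $d$ times and hiding one site each time. We ask how many passes are really needed if many sites are hidden at once. To our knowledge, no bound of order $o(d)$ was known. Our **main contributions** are:

- For every bounded-degree graphical model, at every temperature, we show that a **dimension-free** number of masked passes suffices, with near-optimal action (Theorem 5.1).
- We give a variant with a backbone of polynomial size, and a variant with causal masks whose weights have zero variance. The latter needs two passes on a bipartite lattice.
- We prove that the optimal transport has exponentially little weight at high degree, at a rate set by the maximum degree of the graph alone (Theorem 6.1).
- We extend the construction to dense interactions, including the Sherrington–Kirkpatrick model (Section 7).
- We show that the logarithmic factors of the dense theorem are sharp, and that arbitrary targets need almost $d$ masks (Theorem 8.1).

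## 2. Setup and Assumptions

The state space is $\mathcal T^d$ for a finite set $\mathcal T$ of tokens. We write $x^{i\to\tau}$ for $x$ with site $i$ set to $\tau$, and $x_{-M}$ for the coordinates outside $M\subseteq[d]$. The **annealing path** is
$$\rho_t(x)=\exp(F_t-U_t(x)),\qquad h_t=\partial_t\log\rho_t=\partial_tF_t-\partial_tU_t\qquad(0\le t\le1),$$
where $U_t$ is finite and continuously differentiable in $t$, and $F_t$ is the free energy. Norms and inner products are those of $L^2(\rho_t)$. We often drop the index $t$.

Let $Q_t(y,x)$ be the rate of jumping from $x$ to $y$. All our rate matrices change one site per jump. Their **residual** is
$$R_t(x)=h_t(x)-\sum_yQ_t(x,y)\frac{\rho_t(y)}{\rho_t(x)}.$$
The Kolmogorov forward equation (KFE) says that $R_t=0$. Let $X_t$ be the chain started from $\rho_0$. The normalized LEAPS weight $W_t=\exp\int_0^tR_s(X_s)\,ds$ is computable up to a deterministic factor. For every $Q$ and every function $f$ it satisfies
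$$\mathbb E[W_tf(X_t)]=\mathbb E_{\rho_t}[f]\tag{1}$$
(Holderrieth et al., 2025, Theorem 5.2).

Let $\pi_i(\tau|x)$ be the conditional law of site $i$ given the other sites. Let $P_M$ be conditional expectation given $x_{-M}$, and put
$$P_i=P_{\{i\}},\qquad D_i=I-P_i,\qquad L_V=\sum_{i\in V}D_i,\qquad L=L_{[d]}.$$
The $P_i$ and $D_i$ are orthogonal projections. The operator $-L$ generates Glauber dynamics, and $L$ is invertible on functions of mean zero.

The path is a **graphical model of degree $\Delta\ge1$** if every $U_t$ is a sum of functions of cliques of one graph of maximum degree at most $\Delta$. We then fix a partition of the sites into $\chi\le\Delta+1$ independent sets, called **color classes**. The strength and sign of the interactions are unrestricted.

## 3. Local Equivariance via Masking

Fix **masks** $M_1,\dots,M_K\subseteq[d]$. A **backbone** is any function $f^\theta(t,k,x_{-M_k})\in\mathbb R^{d\times\mathcal T}$, bounded and measurable in $t$. For example, it may be a transformer that receives a mask token at the sites of $M_k$. A **masked network** runs the backbone $K$ times and reads each site only from the passes in which that site was hidden:
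$$H_\tau(i|x)=\sum_{k:\,i\in M_k}f^\theta(t,k,x_{-M_k})_{i,\tau}.$$
Its rates are
$$Q_t(x^{i\to\tau},x)=\pi_i(\tau|x)\,\big[H_\tau(i|x)-H_{x_i}(i|x)\big]_+\qquad(\tau\ne x_i).\tag{2}$$
The conditionals $\pi_i$ use only the energy differences that LEAPS already computes.

**Proposition 3.1.** *For every backbone, the rates (2) are the positive part of a locally equivariant function $G$, meaning that $G(\tau,i|x)=-G(x_i,i|x^{i\to\tau})$. With $u_i(x)=H_{x_i}(i|x)$, the residual is*
$$R=h-\sum_iD_iu_i.\tag{3}$$

A proof is in Appendix A. Thus $K$ passes at the current state give the rates, the weight update and the loss. The functions $u_i$ available to a masked network are exactly the sums, over masks $M_k\ni i$, of functions of $(x_i,x_{-M_k})$.

## 4. PINN Objective and Action

We judge a rate matrix by two numbers. The first is the **PINN objective**, with reference marginals $\rho_t$ and the free-energy term at its optimum. The second is the **action**, which measures how much transport is used:
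$$\mathcal L(Q)=\int_0^1\|R_t\|^2dt,\qquad \mathcal A(Q)=\int_0^1\sum_i\|v_i\|^2dt .$$
Here $v_i(x)$ is the net flow into $x$ through jumps at site $i$, divided by $\rho_t(x)$. For a masked network, $v_i=D_iu_i$. Let $\mathcal A_*$ be the least action of any rate matrix that solves the KFE.

**Lemma 4.1.**

1. *For every $Q$, $\ \mathbb E|W_1-1|\le\sqrt{\mathcal L(Q)}$. The law of $X_1$ is within $\frac12\sqrt{\mathcal L(Q)}$ of $\rho_1$ in total variation.*
2. *$\mathcal A_*=\int_0^1a_t\,dt$, where $a_t=\langle h_t,L^{-1}h_t\rangle$. The minimum is attained by $u_i=L^{-1}h_t$.*
3. *If $|\partial_tU_t|\le B$ and some solution of the KFE has total exit rates at most $q$, then $\mathcal A_*\le4(B+q)^2$.*

A proof is in Appendix A. By part 3, $\mathcal A_*$ is polynomial in $d$ whenever $B$ is polynomial and the path can be followed with polynomially bounded rates. Also, $a_t$ is at most $\|h_t\|^2$ divided by the spectral gap of $L$. It is therefore polynomial at the critical point of the planar Ising model, where the gap is inverse polynomial (Lubetzky & Sly, 2012).

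## 5. A Dimension-Free Number of Masks

We first give the idea informally, for uniform spins $x_i=\pm1$. Then $D_iu_i=x_ig_i$, where $g_i$ does not depend on $x_i$. By (3), we must write $h=\sum_ix_ig_i$. A monomial $\prod_{j\in S}x_j$ of $h$ can be assigned to *any* one site of $S$. A mask $M$ can produce it as soon as $|S\cap M|=1$, and we then say that $M$ **isolates** $S$.

A random mask of density about $1/|S|$ isolates $S$ with constant probability. So the number of masks depends on which degrees $|S|$ matter. For interacting spins, the relevant degrees are those of $L^{-1}h$, a function that can depend on the whole configuration. Section 6 shows that these degrees are nevertheless small.

**Theorem 5.1 (Masks suffice).** *Consider a graphical model of degree $\Delta$. Let $0<\varepsilon<1$ and put*
$$\ell=\ln(144\Delta^2/\varepsilon),\qquad s_0=\lceil8\Delta\ell\rceil .$$

**(a) Few masks.** *There is a masked network with*
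$$K=\chi\,\lceil3\ell\rceil\,\lceil\log_2s_0\rceil,\qquad \mathcal L(Q)\le\varepsilon\mathcal A_*,\qquad \mathcal A(Q)\le(\chi+\Delta)\mathcal A_* .$$

**(b) Optimal action and a small backbone.** *There is a masked network with*
$$K=4\chi s_0\lceil8\ell\rceil,\qquad \mathcal L(Q)\le\varepsilon\mathcal A_*,\qquad \mathcal A(Q)\le\mathcal A_* .$$
*Suppose also that $|\partial_tU_t|\le B$, and let $\eta>0$. At the cost of adding $\eta$ to $\sqrt{\mathcal L}$ and $\sqrt{\mathcal A}$, the backbone can be a deterministic program with hard-wired constants. It uses $\mathrm{poly}(d,|\mathcal T|,B,1/\varepsilon,1/\eta)$ arithmetic operations, comparisons, and evaluations of $\pi_i$ and $\partial_tU_t$.*

**(c) Causal masks.** *Order each color class $V$. There is a head $H(i|x)$ that depends, for $i\in V$, only on $x_{-V}$ and the earlier sites of $V$, and whose rates (2) satisfy*
$$\mathcal L(Q)=0,\qquad \mathcal A(Q)\le(\chi+\Delta)\mathcal A_* .$$
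*So $\chi$ passes of a causal backbone give weights of zero variance.*

A proof is in Appendix C. The masks in (a) and (b) are drawn at random using only the coloring, and the same masks serve at all times. Combining the theorem with Lemma 4.1 gives the following.

**Corollary 5.2.** *Fix $\Delta$, $|\mathcal T|$ and $c>0$. Suppose that $|\partial_tU_t|\le\mathrm{poly}(d)$ and that some rate matrix with polynomially bounded rates solves the KFE. Then $O(\log d\log\log d)$ masks achieve $\mathbb E|W_1-1|\le d^{-c}$. With $O(\log^2d)$ masks, the backbone can have polynomial size.*

By Markov's inequality, any polynomial number of walkers can thus be given an empirical effective sample size of $1-o(1)$ with high probability.

## 6. Regularity of the Optimal Transport

The sites of a color class $V$ are independent given $x_{-V}$, so the projections $P_i$, $i\in V$, commute. Every function has an orthogonal **Efron–Stein decomposition** relative to $V$:
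$$\varphi=\sum_{S\subseteq V}\varphi_S,\qquad\varphi_S=\prod_{i\in S}D_i\prod_{j\in V\setminus S}P_j\,\varphi .$$
The component $\varphi_S$ depends only on $x_S$ and $x_{-V}$. For $i\in V$ we have $D_i\varphi_S=\mathbf 1_{i\in S}\,\varphi_S$, and so $L_V\varphi_S=|S|\varphi_S$.

**Theorem 6.1.** *Consider a graphical model of degree $\Delta$ at a fixed time. Let $a=\langle h,L^{-1}h\rangle$, and let $\varphi=(L+\lambda)^{-1}h$ with $\lambda\ge0$. Summing over the color classes,*
$$\sum_V\sum_{S\subseteq V}|S|\Big(1+\frac1{3\Delta}\Big)^{|S|-1}\|\varphi_S\|^2\le3a.\tag{4}$$
*Moreover, for every $s\ge1$,*
$$\sum_V\sum_{S\subseteq V}|S|^2\|\varphi_S\|^2\le(\chi+\Delta)a,\qquad\sum_V\sum_{S\subseteq V,\,|S|\ge s}|S|^2\|\varphi_S\|^2\le12\Delta e^{-s/(8\Delta)}a.\tag{5}$$

A proof is in Appendix B. Near a phase transition the optimal transport can have long range and large norm. Its degree within each color class keeps an exponential tail, with the same constants at every temperature.

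## 7. Dense Interactions

A dense model has no large independent sets, so we use an approximate version. Call $V$ **$\delta$-weakly coupled** if, at all times,
$$\Big\|\sum_{i\in M}P_iw_i\Big\|^2\le\delta^2\sum_{i\in M}\|w_i\|^2\tag{6}$$
for every $M\subseteq V$ and all functions $w_i$ of $(x_i,x_{-M})$ with $P_Mw_i=0$. A color class has $\delta=0$. Write $\omega_n=\sum_{m\le n}1/m$.

**Theorem 7.1.** *Suppose the sites can be partitioned into $r$ sets that are $\delta$-weakly coupled with $\delta^2\le1/(4\omega_d)$. For $0<\varepsilon<1$ there is a masked network with*
$$K=r\,\lceil16\,\omega_d\ln(2rd/\varepsilon)\rceil,\qquad\mathcal L(Q)\le\varepsilon\mathcal A_*,\qquad\mathcal A(Q)\le2Kd\,\mathcal A_* .$$

The hypothesis constrains only the interactions inside each part, so it allows low temperatures. For $i\ne j$ define
$$\gamma_{ij}=\sup_{t,x,\sigma,\tau}\big|U_t(x)-U_t(x^{i\to\sigma})-U_t(x^{j\to\tau})+U_t(x^{i\to\sigma,\,j\to\tau})\big|,\qquad\Lambda=\max_i\sum_{j\ne i}\gamma_{ij}.$$

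**Proposition 7.2.** *The hypothesis of Theorem 7.1 holds in the following cases.*

1. *For every path, with $r=O(1+\Lambda\sqrt{\log d})$.*
2. *For every Ising path $U_t(x)=-\frac12\beta_tx^\top Jx-b_t^\top x$ on $\{\pm1\}^d$, with $r=O(1+\|J\|_{\rm op}^2\log d)$. Here $J$ is symmetric with zero diagonal, and $|\beta_t|\le1$.*

Proofs are in Appendices D and E. For the Sherrington–Kirkpatrick model at any fixed temperature, $\|J\|_{\rm op}=O(1)$ with high probability. Hence $O(\log^2d\,\log(d/\varepsilon))$ masks suffice.

## 8. Lower Bounds on the Number of Masks

**Theorem 8.1.** *Let $\mathcal T=\{\pm1\}$, let $d$ be large, and let $C>0$ be arbitrary, possibly depending on $d$.*

**(a)** *There is a path $U_t=tU_1$ that satisfies the hypothesis of Theorem 7.1 with $r=1$ and has the following property. Every masked network with $K\le\sqrt d/3-1$ and $\mathcal A(Q)\le C\mathcal A_*$ has*
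$$\mathcal L(Q)\ge\tfrac12\exp\Big(-\frac{16(K+1)}{\log_2d}\Big)\mathcal A_*>0 .$$

**(b)** *There is a path with $|\partial_tU_t|\le1$ whose KFE has a solution with exit rates at most $1$, and which has the following property. Every masked network with $K\le d/(12\log_2d)$ and $\mathcal A(Q)\le C$ has $\mathcal L(Q)\ge1/100$.*

A proof is in Appendix F. By (a), the worst-case number of masks in Theorem 7.1 is $\Theta(\log d\,\log\frac1\varepsilon)$ for $r=1$ and $e^{-d^{1/3}}\le\varepsilon\le1/d$. Every path is a graphical model with $\chi=d$. So (b) shows that the factor $\chi$ in Theorem 5.1(a) is necessary up to logarithms.

## 9. Related Work

**Locally equivariant networks.** Networks whose $i$-th output ignores the $i$-th input were used by Chen and Duvenaud (2019) to compute divergences, and by Sun et al. (2023) for discrete diffusion. Holderrieth et al. (2025) and Ou et al. (2025) build samplers from special networks of this kind and compare them empirically. Another route to exact weights is to learn forward and backward dynamics; see J. He et al. (2026) for general state spaces. Our results concern the pointwise residual (3) of a single rate matrix.

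**Masking and isolation.** Hiding blocks of inputs to make a network blind to them is due to Batson and Royer (2019), in denoising. Isolation by random sets at dyadic densities comes from Valiant and Vazirani (1986) and Bar-Yehuda et al. (1992). Lemma F.1 is a version of the radio broadcast lower bound of Alon et al. (1991), and we use their peeling idea. Assigning each component to its last site, as in Theorem 5.1(c), is the discrete Clark–Ocone formula.

**Action and annealing.** The action of a path controls unlearned annealing in continuous spaces (Guo et al., 2025) and in discrete spaces (Y. He et al., 2026). Up to normalization, $\mathcal A_*$ is the action of the latter work for Glauber dynamics.

**Sums of local projections.** Section 6 uses a conditional form of the decomposition of Efron and Stein (1981); see also Decreusefond and Vuong (2024). The first bound in (5) uses the squaring argument of Knabe (1988). The closest precedent for (4) that we know is the exponential decay estimate behind the detectability lemma (Aharonov et al., 2009), which concerns products of layers of projections.

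## 10. Discussion

For the Ising and Potts lattices that motivated LEAPS, local equivariance can be imposed from outside the network. The number of passes needed for a given relative loss does not grow with the lattice or depend on the temperature. By (3), training is a linear least-squares problem in the outputs of the backbone.

These are representation results, and they do not show that training finds the backbone. Its size is bounded only in Theorem 5.1(b), by a polynomial that we have not optimized. The constants in parts (a) and (b) make the saving over $d$ passes asymptotic. A small absolute loss requires $\varepsilon\ll1/\mathcal A_*$, so our bound on $K$ grows with $\log\mathcal A_*$ when mass must cross a bottleneck. We do not know whether the dependence on $\varepsilon$ in Theorem 5.1(a) is optimal for bounded degree.

## A. Proofs of Proposition 3.1 and Lemma 4.1

**Proposition 3.1.** Neither $H(i|x)$ nor $\pi_i(\cdot|x)$ depends on $x_i$. Put $g=H_\tau(i|x)-H_{x_i}(i|x)$ and
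$$G(\tau,i|x)=\pi_i(\tau|x)[g]_+-\pi_i(x_i|x)[-g]_+ .$$
Exchanging $x_i$ and $\tau$ changes the signs of $g$ and $G$, and $[G]_+$ is the rate (2).

Since $\rho(x^{i\to\tau})/\rho(x)=\pi_i(\tau|x)/\pi_i(x_i|x)$, we have
$$v_i(x)=\sum_\tau\pi_i(\tau|x)\big([-g]_+-[g]_+\big)=u_i(x)-P_iu_i(x).$$
Every rate matrix has $R=h-\sum_iv_i$, which gives (3). ∎

**Lemma 4.1.** For part 1, write $W_1-1=\int_0^1W_tR_t(X_t)\,dt$. By (1) and Cauchy–Schwarz,
$$\mathbb E|W_1-1|\le\int_0^1\mathbb E_{\rho_t}|R_t|\,dt\le\sqrt{\mathcal L}.$$
The total variation bound follows from (1) at $t=1$.

For part 2, jumps at site $i$ conserve the mass of each value of $x_{-i}$, so $P_iv_i=0$. Let $\varphi=L^{-1}h$. If $\sum_iv_i=h$, then
$$a=\langle h,\varphi\rangle=\sum_i\langle v_i,D_i\varphi\rangle\le\Big(a\sum_i\|v_i\|^2\Big)^{1/2}.$$
Equality is attained with the $d$ singleton masks and $u_i=\varphi$.

For part 3, the total inflow at $x$ divided by $\rho(x)$ equals $h(x)$ plus the exit rate. It is therefore at most $2B+q$. Hence $\sum_i|v_i(x)|\le2B+2q$. ∎

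## B. Proof of Theorem 6.1

Let $i\ne j$ be non-adjacent. They are conditionally independent given the other sites, so $D_i$ and $D_j$ commute. The function $h$ is a sum of clique functions, and each clique omits $i$ or $j$. Therefore
$$D_iD_jh=0.\tag{7}$$

**Step 1: preliminary bounds.** By (7), $h$ has no components of degree two or more in any color class. Thus $\langle h,L_Vh\rangle\le\|h\|^2$ for each class. Cauchy–Schwarz gives $\|h\|^4\le a\langle h,Lh\rangle\le a\chi\|h\|^2$, so
$$\|h\|^2\le\chi a .$$
The spectral theorem gives
$$\langle\varphi,L\varphi\rangle\le a,\qquad\|L\varphi\|^2\le\|h\|^2,\qquad\langle L\varphi,h\rangle\le\|h\|^2 .$$

For an independent set $S$, let $D_S=\prod_{i\in S}D_i$, an orthogonal projection. Put $n_S=\|D_S\varphi\|^2$ and $n_i=n_{\{i\}}$, so that $\sum_in_i=\langle\varphi,L\varphi\rangle$.

For non-adjacent $i\neq j$ we have $\langle D_i\varphi,D_j\varphi\rangle=n_{\{i,j\}}\ge0$. For adjacent $i,j$ this inner product is at least $-\frac12(n_i+n_j)$. Expanding $\|L\varphi\|^2$ gives
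$$\sum_V\|L_V\varphi\|^2\le\|L\varphi\|^2+\Delta\sum_in_i\le(\chi+\Delta)a .$$
This is the first bound in (5).

**Step 2: an inequality for each independent set.** Let $S$ be nonempty and independent. Pairing $(L+\lambda)\varphi=h$ with $D_S\varphi$ gives
$$\sum_j\langle D_S\varphi,D_j\varphi\rangle=\langle D_S\varphi,h\rangle-\lambda n_S\le\langle D_S\varphi,h\rangle.\tag{8}$$
Write $N(j)$ for the set of neighbors of $j$ in the graph. There are three kinds of terms on the left.

- If $j\in S$, the term is $n_S$.
- If $j\notin S$ and $S\cap N(j)=\emptyset$, the term is $n_{S\cup\{j\}}$.
- If $S\cap N(j)\neq\emptyset$, put $S'=S\setminus N(j)$. The set $S'\cup\{j\}$ is independent and $D_S=D_{S'}D_S$. So the term equals $\langle D_S\varphi,D_{S'\cup\{j\}}\varphi\rangle$, which is at least $-\frac12(n_S+n_{S'\cup\{j\}})$.

**Step 3: summation.** Let $\zeta=1/(3\Delta)$ and
$$\Phi=\sum_{S\text{ independent}}\zeta^{|S|}|S|\,n_S .$$
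Multiply (8) by $\zeta^{|S|}$ and sum over nonempty independent $S$. By (7), only singletons contribute on the right. Their total is $\zeta\langle L\varphi,h\rangle\le\zeta\chi a\le\frac23a$.

On the left, the terms of the first kind sum to $\Phi$. Those of the second kind sum to
$$\sum_{T\text{ independent},\ |T|\ge2}|T|\,\zeta^{|T|-1}n_T=\Phi/\zeta-\sum_in_i\ge3\Delta\Phi-a .$$

For the third kind, each $S$ has at most $\Delta|S|$ neighbors. So the terms $\frac12n_S$ total at most $\frac12\Delta\Phi$. Next, a pair $(S,j)$ is determined by $T=S'\cup\{j\}$, the element $j\in T$, and the nonempty set $Y=S\cap N(j)$. Since $|S|=|T|-1+|Y|$, the terms $\frac12n_{S'\cup\{j\}}$ total at most
$$\frac12\cdot\frac{(1+\zeta)^\Delta-1}{\zeta}\,\Phi\le\frac32(e^{1/3}-1)\Delta\Phi\le0.6\,\Delta\Phi .$$
Altogether $(1+1.9\Delta)\Phi\le\frac53a$, and hence $\Phi\le a/\Delta$.

**Step 4: conclusion.** For $T$ inside a color class $V$, we have $n_T=\sum_{T\subseteq S\subseteq V}\|\varphi_S\|^2$. Also
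$$\sum_{T\subseteq S}|T|\zeta^{|T|}=\zeta|S|(1+\zeta)^{|S|-1}.$$
Nonempty subsets of different classes are different independent sets. So the left side of (4) is at most $\Phi/\zeta\le3a$.

Finally, $1+\zeta\le\frac43$ and $\ln(1+\zeta)\ge1/(4\Delta)$. For $k\ge s$ this gives
$$k(1+\zeta)^{1-k}\le\tfrac43\,k\,e^{-k/(4\Delta)}\le4\Delta e^{-s/(8\Delta)}.$$
Combining this with (4) proves the second bound in (5). ∎

## C. Proof of Theorem 5.1

**Part (c).** Let $\varphi=L^{-1}h$, so that $h=\sum_V\sum_{S\subseteq V}|S|\varphi_S$. For $i\in V$, let $u_i$ be the sum of $|S|\varphi_S$ over the sets $S\subseteq V$ whose last site is $i$.

Then $D_iu_i=u_i$ and $\sum_iu_i=h$. The head $H_\tau(i|x)=u_i(x^{i\to\tau})$ has the stated dependence. The proof of (3) used only that $H(i|x)$ ignores $x_i$, so $R=0$. Orthogonality within each class and (5) give $\sum_i\|u_i\|^2\le(\chi+\Delta)a$.

**Part (a).** For each class $V$ and each $j=1,\dots,\lceil\log_2s_0\rceil$, draw $\lceil3\ell\rceil$ independent masks. Each contains every site of $V$ independently with probability $2^{-j}$.

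Let $S\subseteq V$ have size $1\le s<s_0$. Choose $p=2^{-j}$ with $sp\in[\frac12,1)$. A mask of this density isolates $S$ with probability
$$sp(1-p)^{s-1}\ge sp\,e^{-sp}\ge0.3 .$$
So $S$ is isolated by no mask with probability at most $0.7^{3\ell}\le e^{-\ell}$.

For each isolated $S$, take the first mask $M$ that isolates it, say $S\cap M=\{i\}$, and add $|S|\varphi_S$ to $u_i$. This term is a function of $(x_i,x_{-M})$, so we obtain a masked network. Its action is bounded as in part (c).

Its residual is the sum of $|S|\varphi_S$ over the sets that are not isolated. Apply Cauchy–Schwarz across the $\chi$ classes, orthogonality within them, and (5). Since $\chi\le2\Delta$,
$$\mathbb E\|R\|^2\le\chi\big[(\chi+\Delta)e^{-\ell}+12\Delta e^{-\ell}\big]a\le30\Delta^2e^{-\ell}a\le\varepsilon a .$$
Integrate over $t$ and choose masks for which the integral is at most its mean.

**Part (b).** Now let $\varphi=(L+\varepsilon)^{-1}h$. Since $(z+\varepsilon)^2\ge4\varepsilon z$, the spectral theorem gives
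$$\|h-L\varphi\|^2=\varepsilon^2\|\varphi\|^2\le\varepsilon a/4.\tag{9}$$

Put $n=\lceil8\ell\rceil$ and $m=\lceil\ell\rceil$. For each class draw $n$ independent partitions into $4s_0$ parts, by giving its sites independent uniform labels. The parts are the masks. Let $M_k(i)$ be the part containing $i$ in the $k$-th partition, and define
$$\Pi_i=\frac1n\sum_{k=1}^nP_{M_k(i)\setminus\{i\}},\qquad u_i=\Pi_i\sum_{j=0}^{m-1}(I-\Pi_i)^jD_i\varphi=\big(I-(I-\Pi_i)^m\big)D_i\varphi.\tag{10}$$
The first expression for $u_i$ is an average of functions of $(x_i,x_{-M_k(i)})$. So it defines a masked network.

For $i\in S$, let $b_{i,S}\in[0,1]$ be the fraction of partitions in which $i$ shares its part with another site of $S$. Then $(I-\Pi_i)\varphi_S=b_{i,S}\varphi_S$, and
$$D_iu_i=u_i=\sum_{S\ni i}(1-b_{i,S}^m)\varphi_S .$$
It follows that $\sum_i\|u_i\|^2\le\langle\varphi,L\varphi\rangle\le a$, and that
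$$L\varphi-\sum_iu_i=\sum_V\sum_{S\subseteq V}\Big(\sum_{i\in S}b_{i,S}^m\Big)\varphi_S .$$

If $|S|<s_0$, each partition contributes to $b_{i,S}$ with probability at most $\frac14$. Hoeffding's inequality bounds the probability of $b_{i,S}\ge\frac12$ by $e^{-n/8}$, so
$$\mathbb E\,b_{i,S}^{2m}\le4^{-m}+e^{-n/8}\le2e^{-\ell}.$$
Hence $\mathbb E(\sum_{i\in S}b_{i,S}^m)^2\le2e^{-\ell}|S|^2$. For larger $S$ we use the bound $|S|^2$. By (5),
$$\mathbb E\Big\|L\varphi-\sum_iu_i\Big\|^2\le\chi\big[2(\chi+\Delta)+12\Delta\big]e^{-\ell}a\le36\Delta^2e^{-\ell}a=\varepsilon a/4 .$$
Integrate over $t$ and fix masks that achieve this bound. The triangle inequality and (9) give $\mathcal L\le\varepsilon\mathcal A_*$.

**Size of the backbone in (b).** Let $Y$ be Glauber dynamics for $\rho_t$ started at $x$, and let $\sigma$ be an independent exponential time of rate $\varepsilon$. Then $\varphi(x)=\varepsilon^{-1}\mathbb E\,h(Y_\sigma)$. Since $D_i$ annihilates constants, we may replace $h$ by $-\partial_tU_t$.

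Expand $(I-\Pi_i)^j$ and $D_i=I-P_i$ in (10). Each backbone output becomes $1/n$ times a signed sum of fewer than $2^{m+1}$ terms, and $2^{m+1}=\mathrm{poly}(\Delta/\varepsilon)$. Each term is a product of Markov kernels applied to $-\varepsilon^{-1}\partial_tU_t$. One simulation estimates it without bias, with absolute value at most $B/\varepsilon$, using $O(dm+d/\varepsilon)$ single-site updates in expectation. The first kernel resamples the hidden sites other than $i$. So the simulation needs only the masked input and the output token $\tau$.

Average $w$ independent repetitions, and let $e_i$ be the resulting error in $u_i$. Then
$$\mathbb E\int_0^1d\sum_i\|e_i\|^2\,dt\le\frac{d^2(2^{m+1}B/\varepsilon)^2}{w}\le\frac{\eta^2}3$$
for a polynomial $w$. Use the same random seed for all inputs $(t,x)$. The number of updates depends only on that seed. By Markov's inequality, some seed makes the integral at most $\eta^2$ and the number of updates at most three times its mean. Hard-wire this seed.

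Since the $D_i$ are contractions, $\sqrt{\mathcal L}$ and $\sqrt{\mathcal A}$ each change by at most $\eta$. Local equivariance remains exact by Proposition 3.1. ∎

## D. Proof of Theorem 7.1

Fix a part $V$ with $n$ sites and a function $f$ with $P_Vf=0$. Draw a mask $M\subseteq V$ whose size is $m\in\{1,\dots,n\}$ with probability $1/(m\omega_n)$, and which is uniform given its size. For $i\in M$ set
$$w_i=(P_{M\setminus\{i\}}-P_M)f,\qquad s^2=\sum_{i\in M}\|w_i\|^2 .$$
Each $w_i$ is a function of $(x_i,x_{-M})$ with $P_Mw_i=0$.

**One mask captures a fraction $1/\omega_n$ of $\|f\|^2$.** Let $e_m$ be the mean of $\|P_Mf\|^2$ over subsets of $V$ of size $m$. Since $\|w_i\|^2=\|P_{M\setminus\{i\}}f\|^2-\|P_Mf\|^2$, the mean of $s^2$ given $|M|=m$ is $m(e_{m-1}-e_m)$. The sum over $m$ telescopes, giving
$$\mathbb E\,s^2=\|f\|^2/\omega_n.\tag{11}$$

**One mask contracts the residual.** Put $w=\sum_iw_i$, $p=\sum_iP_iw_i$ and $g=\sum_iD_iw_i=w-p$. By (6), $\|p\|\le\delta s$. Each $w_i$ is an orthogonal projection of $f$, so $\langle f,w\rangle=s^2$. Hence
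$$\langle f,g\rangle\ge s^2-\delta s\|f\|\ge\tfrac12s^2-\tfrac12\delta^2\|f\|^2 .$$
For distinct $i,j\in M$ we have $D_iw_j=0$, so $\langle g,w\rangle=\sum_i\|D_iw_i\|^2\le s^2$. Therefore $\|g\|^2\le s^2+\delta s\|g\|$. As $\delta\le\frac12$, this implies $\|g\|^2\le2s^2$. Combining these bounds,
$$\|f-g/4\|^2\le\|f\|^2-s^2/8+\delta^2\|f\|^2/4 .$$
By (11) and $\delta^2\le1/(4\omega_n)$,
$$\mathbb E\|f-g/4\|^2\le\Big(1-\frac1{16\omega_n}\Big)\|f\|^2.\tag{12}$$
Also $P_Vg=0$, so the step can be repeated.

**Iteration.** Let $\varphi=L^{-1}h$ and start from $f_0=L_V\varphi$. Perform $k=K/r$ steps with independent masks. At each step replace $f$ by $f-g/4$ and add $w_i/4$ to $u_i$. The residual (3) is the sum over the parts of the final functions $f_k$.

Cauchy–Schwarz gives $\sum_V\|L_V\varphi\|^2\le da$. By (12),
$$\mathbb E\|R\|^2\le r\,e^{-k/(16\omega_d)}\,da\le\varepsilon a/2 .$$
By (11) and (12), the expected sum of $s^2$ over the steps for $V$ is at most $16\|f_0\|^2$. Cauchy–Schwarz over the $k$ steps then gives $\mathbb E\sum_i\|D_iu_i\|^2\le kda$.

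Use the same masks at all times and integrate. If $\mathcal A_*=0$ there is nothing to prove. Otherwise
$$\mathbb E\Big[\frac{\mathcal L}{\varepsilon\mathcal A_*}+\frac{\mathcal A}{2Kd\,\mathcal A_*}\Big]\le1,$$
so some choice of masks satisfies both bounds. ∎

## E. Proof of Proposition 7.2

We use three published results.

- **Dobrushin's condition** (Wu, 2006). Suppose changing $x_j$ moves $\pi_i$ by at most $c_{ij}$ in total variation, and the matrix $c$ has spectral radius at most $\alpha<1$. Then $(1-\alpha)\operatorname{Var}f\le\sum_j\|D_jf\|^2$ for all $f$.
- **Spectral condition** (Eldan et al., 2022). The same inequality holds for a law proportional to $\exp(\frac12x^\top Ax+b^\top x)$ on $\{\pm1\}^n$, for any $b$, if $0\preceq A\preceq\alpha I$ and $\alpha<1$.
- **Paving** (Marcus et al., 2015; in this form, Ravichandran & Srivastava, 2021). Let $J$ be symmetric with zero diagonal and let $\eta>0$. Its indices can be partitioned into $O(1+\|J\|_{\rm op}^2/\eta^2)$ sets whose principal submatrices have norm at most $\eta$.

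Set $\eta=1/(7\sqrt{\omega_d})$. In each case we construct a partition, take a subset $M$ of one part, and condition on $x_{-M}$. We show that the conditional law satisfies the variance inequality with $\alpha=2\eta$, and that $p=\sum_{i\in M}P_iw_i$ satisfies
$$\sum_{j\in M}\|D_jp\|^2\le4\eta^2\sum_{i\in M}\|w_i\|^2.\tag{13}$$
Since $p$ has conditional mean zero, this gives (6) with $\delta^2=4\eta^2/(1-2\eta)\le1/(4\omega_d)$.

**Case 1.** Take $r=\max(1,\lceil\Lambda/\eta\rceil)$. Choose the partition into $r$ parts that minimizes the sum of $\gamma_{ij}$ over pairs in the same part. Each site has total interaction at most $\Lambda/r\le\eta$ inside its part, since otherwise moving it would lower the sum.

Changing $x_j$ multiplies each $\pi_i(\tau|x)$ by a factor in $[e^{-\gamma_{ij}},e^{\gamma_{ij}}]$. For $i,j\in M$ let $c_{ij}=e^{\gamma_{ij}}-1\le2\gamma_{ij}$, with $c_{ii}=0$. This symmetric matrix has row sums at most $2\eta$, so Dobrushin's condition holds. The same factors show that
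$$|D_jp(x)|\le\sum_{i\in M}c_{ij}\,(P_i|w_i|)(x).$$
Since $\|c\|_{\rm op}\le2\eta$ and $P_i$ is a contraction, (13) follows.

**Case 2.** Pave $J$, and let $A$ be the restriction of $\beta_tJ$ to $M$, so that $\|A\|_{\rm op}\le\eta$. Adding $\eta I$ to $A$ does not change the law. So the spectral condition holds with $\alpha=2\eta$.

Under the conditional law, $w_i=g_i(x_i-\mathbb Ex_i)$ for constants $g_i$. Then $p$ equals $\sum_ig_im_i$ up to a constant, where $m_i=P_ix_i=\tanh((Ax)_i+b_i)$ and $b$ includes the fields of the conditioned sites.

Let $\partial_j$ denote half the difference between the values at $x_j=1$ and $x_j=-1$. Then $\|D_jp\|\le\|\partial_jp\|$. The mean value theorem and $|(\ln\tanh')'|\le2$ give
$$\partial_jm_i=(1-m_i^2)\big(A_{ij}+E_{ij}(x)\big),\qquad|E_{ij}|\le|A_{ij}|\big(e^{4|A_{ij}|}-1\big)\le7A_{ij}^2 .$$
The absolute row and column sums of $E$ are at most $7\eta^2\le\eta$. Thus $\|A+E(x)\|_{\rm op}\le2\eta$, and
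$$\sum_j(\partial_jp)^2\le4\eta^2\sum_ig_i^2(1-m_i^2)^2 .$$
Finally, $\mathbb E(1-m_i^2)^2\le\mathbb E(1-m_i^2)\le\operatorname{Var}x_i$. This proves (13). ∎

## F. Proof of Theorem 8.1

For binary spins, a masked network has
$$v_i=(x_i-m_i)g_i,\qquad m_i=P_ix_i,\tag{14}$$
where $g_i$ is a sum, over the masks $M_k\ni i$, of functions of $x_{-M_k}$.

### F.1. Part (a)

Let $n=\lfloor\log_2\sqrt d\rfloor+1$. For $0\le j<n$, let $\mu_j$ be the law of a set containing each site independently with probability $1-\exp(-2^{-j})$. Let $\mu$ be the average of these $n$ laws.

**Lemma F.1.** *For any $K\le\sqrt d/3-1$ masks, a set drawn from $\mu$ is nonempty and isolated by no mask with probability at least $p_K=\exp(-16(K+1)/\log_2d)$.*

*Proof.* Add the mask $M_0=[d]$. We grow a set $Y$, initially empty, in stages $j=0,\dots,n-1$. At stage $j$, while some mask has at least one but fewer than $3\cdot2^j$ sites outside $Y$, we absorb that mask into $Y$. Let $Y_j$ be the result of stage $j$.

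The original masks add at most $3K\sqrt d\le d-3\sqrt d$ sites. So $M_0$ is never absorbed and is never contained in $Y_j$.

A mask not contained in $Y_j$ has $3z\cdot2^j$ sites outside it, for some $z\ge1$. Split these sites into two groups of size at least $z2^j$ each. Under $\mu_j$, the set $S$ meets both groups with probability at least $(1-e^{-z})^2\ge e^{-1/z}$.

Consider the event that $S$ avoids $Y_j$ and meets both groups of every mask not contained in $Y_j$. On this event $S$ is nonempty and is not isolated. By independence and Harris's inequality, its $\mu_j$-probability is at least $e^{-c_j}$, where
$$c_j=2^{-j}|Y_j|+\sum_{M_k\not\subseteq Y_j}\frac{3\cdot2^j}{|M_k\setminus Y_j|}.$$

We sum over $j$. A mask absorbed at stage $j_0$ adds fewer than $3\cdot2^{j_0}$ sites, so it contributes at most $6$ to the first terms. A mask's contribution to the second term is at most $1$, and at least doubles at each stage while the mask is present. So it totals at most $2$. Hence $\sum_jc_j\le8(K+1)$. Jensen's inequality and $n\ge\frac12\log_2d$ finish the proof. ∎

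Now let
$$f(x)=\sum_{S\ne\emptyset}\sqrt{\mu(S)}\prod_{i\in S}x_i,\qquad U_t=-t\eta f .$$
Keep $d$ and $C$ fixed and let $\eta\to0$. Uniformly in $t$, the law $\rho_t$ tends to the uniform law, $h_t/\eta\to f$ and $m_i\to0$. Also $\Lambda\to0$, so Appendix E allows $r=1$. Moreover,
$$\mathcal A_*/\eta^2\to\sum_{S\ne\emptyset}\mu(S)/|S|\in(0,1].$$

The function $\sum_ix_ig_i$ contains only monomials of isolated sets. By Lemma F.1, its distance from $\eta f$ in $L^2$ of the uniform law is at least $\eta\sqrt{p_K}$.

By (14) and $\mathcal A(Q)\le C\mathcal A_*$, the remaining term $\sum_im_ig_i$ has norm $o(\eta)$ in $L^2(dt\,\rho_t)$. This holds uniformly over the masked networks considered. Hence $\mathcal L\ge(1-o(1))\eta^2p_K\ge\frac12p_K\mathcal A_*$ for small $\eta$. ∎

### F.2. Part (b)

**The path.** A greedy choice gives a code in $\{\pm1\}^d$ with minimum distance at least $4$ and at least $2^d/d^3$ words. Take disjoint subsets $\mathcal C_1,\dots,\mathcal C_d$ of this code, each with $n=\lfloor2^d/d^4\rfloor$ words. For $c\in\mathcal C_i$, let $c^\pm=c^{i\to\pm1}$. The edges $\{c^+,c^-\}$ are at distance at least $2$ from each other.

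Choose signs $s_c\in\{\pm1\}$. Give $c^\pm$ the unnormalized mass $1\pm ts_c/2$, and give every other state the mass
$$\eta=\min\big(2^{-d},\,10^{-4}/(2dC)\big).$$
The normalizing constant $Z$ does not depend on $t$ and is at most $3dn$. We have $|\partial_tU_t|\le1$. Moving mass along each chosen edge solves the KFE with exit rates at most $1$.

**The signs.** Masks with fewer than $6\log_2d$ sites cover at most $d/2$ sites. Call the remaining sites *poor*. For a poor site $i$, the vector $(g_i(c))_{c\in\mathcal C_i}$ lies in a subspace of $\mathbb R^n$ determined by the masks. Its dimension is at most $K2^d/d^6\le n/100$.

Let $\Pi$ be the orthogonal projection onto this subspace, let $s$ be a uniform sign vector, and let $\xi$ be a standard Gaussian vector. Since $\cosh z\le e^{z^2/2}$,
$$\mathbb E\,e^{|\Pi s|^2/4}=\mathbb E\,e^{s\cdot\Pi\xi/\sqrt2}\le\mathbb E\,e^{|\Pi\xi|^2/4}\le2^{n/200}.$$
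So $|\Pi s|^2\ge n/2$ with probability at most $e^{-n/10}$. There are at most $d\,2^{d^2}$ choices of a mask family and a site. For large $d$ we can therefore fix the signs so that, for every family and every poor site $i$, the vector $(s_c)_{c\in\mathcal C_i}$ has squared distance at least $n/2$ from the subspace.

**The loss.** Let $c\in\mathcal C_i$. At $c^+$ we have $m_i=ts_c/2$, and (14) gives
$$h(c^+)-v_i(c^+)=\frac{s_c-2(1-t^2/4)\,g_i(c)}{2+ts_c},\qquad\rho_t(c^+)=\frac{2+ts_c}{2Z}.$$
Summing over the poor sites, at every time,
$$\sum_i\sum_{c\in\mathcal C_i}\rho_t(c^+)\big(h(c^+)-v_i(c^+)\big)^2\ge\frac d2\cdot\frac n2\cdot\frac1{6Z}\ge\frac1{72}.$$

It remains to bound the flows $v_j(c^+)$ with $j\ne i$. The neighbor $y$ of $c^+$ in direction $j$ has unnormalized mass $\eta$, and $\rho_t(c^+)v_j(c^+)=-\rho_t(y)v_j(y)$. Therefore
$$\rho_t(c^+)v_j(c^+)^2\le2\eta\,\rho_t(y)v_j(y)^2 .$$
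By Cauchy–Schwarz, the sum of these flows over $j\neq i$, restricted to the states $c^+$, has squared norm at most $2\eta dC\le10^{-4}$ in $L^2(dt\,\rho_t)$. The triangle inequality gives $\sqrt{\mathcal L}\ge72^{-1/2}-10^{-2}>\frac1{10}$. ∎
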